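\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,booktabs}
\usepackage[margin=1.1in]{geometry}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\prar}{{\sffamily PRAR}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Order of Evaluation in Partially Recursive\\ Acceptance Rejection for Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially recursive acceptance rejection extends Wilson's cycle popping, in which the order of the steps affects neither the output nor the work. For weighted independent sets in graphs of maximum degree $\Delta\ge3$, we show that the output is still independent of the order but the work is not. Huber's depth first order has worst case threshold exactly $\lambda=2(2^{1/(\Delta-1)}-1)$, which corrects the published range for $\Delta=3,4$. Another order works for every $\lambda$ below the tree uniqueness threshold $\lambda_c$. At $\lambda=(1-\delta)\lambda_c$ it labels a node exactly in expected time $\exp(O(\delta^{-1/4}\log(2/\delta)))$, uniformly in $\Delta$, using only Bernoulli draws and no knowledge of $\lambda$. The exponent $1/4$ is optimal for the protocol: for small $\delta$, every order needs $\exp(\Omega(\delta^{-1/4}))$ draws on average at the root of a deep regular tree.
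\end{abstract}

\section{Introduction}

Partially recursive acceptance rejection (\prar{}) is a perfect simulation protocol due to Huber~\cite{huber}. It proposes a label for one node, and then recursively generates just enough of the other labels to accept or reject the proposal. For independent sets with parameter $\lambda$, its only source of randomness is a stream of Bernoulli draws with mean $\lambda/(1+\lambda)$.

Huber presents the protocol as an extension of cycle popping~\cite{wilson}. In cycle popping, the cycles can be removed in any order without changing the result or the cost. In \prar{} there is also a choice at each step, namely which pending recursive call to work on. The \emph{backbone method} of~\cite{huber} always takes the deepest. Does this choice matter, and how good is the best one?

Linear time perfect samplers for independent sets in graphs of maximum degree $\Delta\ge3$ first covered only part of the tractable range. These include the Randomness Recycler~\cite{fh}, the Clan of Ancestors~\cite{ffg}, partial rejection sampling~\cite{gjl}, and the lazy sampler of Anand and Jerrum~\cite{aj}. On general graphs, efficient sampling is impossible above the tree uniqueness threshold $\lambda_c$ unless $\mathrm{NP}=\mathrm{RP}$~\cite{slysun}.

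Recently Davies and Tan~\cite{dt} and Liu, Wang, Yin, and Zhou~\cite{lwyz} showed how to label one node exactly in constant expected time for every $\lambda=(1-\delta)\lambda_c$ with $\delta>0$. The constant in~\cite{lwyz} does not depend on $\Delta$. Both methods are given $\lambda$ and use it to build approximations that are then corrected. Neither theorem makes the dependence on $\delta$ explicit.

Write $d=\Delta-1$, and set
\[
\lambda_b=2(2^{1/d}-1)\sim\frac{2\ln 2}{\Delta},\qquad
\lambda_c=\frac{d^d}{(d-1)^{d+1}}\sim\frac e\Delta .
\]
For the independent set model we prove the following.
\begin{itemize}
\item The backbone method has threshold exactly $\lambda_b$. For $\lambda<\lambda_b$ it uses $O(n)$ draws on average on every $n$ node graph of maximum degree $\Delta$. For $\lambda>\lambda_b$ it uses $e^{\Omega(n)}$ on some such graphs with suitably ordered adjacency lists. The range $\lambda<1.13/(\Delta-2)$ claimed in~\cite{huber} is therefore wrong for $\Delta=3,4$, and correct but not sharp for $\Delta\ge5$.
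\item There is one order, built from nested backbones, that labels a node in expected time $\exp(O(\delta^{-1/4}\log(2/\delta)))$ whenever $\lambda\le(1-\delta)\lambda_c$. The implied constant is absolute, and the order does not depend on $\lambda$ or $\Delta$.
\item For $\lambda=(1-\delta)\lambda_c$ with $\delta$ small, every order needs $\exp(\Omega(\delta^{-1/4}))$ draws on average to label the root of a sufficiently deep $d$-ary tree. For $\lambda\ge\lambda_c$, no order has bounded expected cost on these trees.
\end{itemize}

The range of $\lambda$ in the second item is that of~\cite{dt,lwyz}. What is new there is that $\lambda$ need not be known, together with the dependence on $\delta$. We know of no earlier bound for exact local sampling that is subexponential in $1/\delta$. The third item concerns orders for \prar{}, not arbitrary samplers, and it matches the second up to the logarithm in the exponent.

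Section~\ref{SEC:model} describes the model. Section~\ref{SEC:theory} turns \prar{} into the evaluation of a random game tree, and Section~\ref{SEC:apply} applies this to prove the three results. Section~\ref{SEC:popping} returns to popping.

\section{Independent sets of a graph}\label{SEC:model}

Let $G$ be a graph with $n$ nodes, maximum degree at most $\Delta$, and ordered adjacency lists. For an induced subgraph $H$, let $Z(H)$ be the sum of $\lambda^{\#I}$ over its independent sets $I$. The target distribution gives $I$ probability $\lambda^{\#I}/Z(G)$. A \emph{draw} is a Bernoulli variable with mean $\lambda/(1+\lambda)$, independent of all others.

A \emph{state} is a pair $s=(H,v)$ with $v\in H$. If $u_1,\dots,u_k$ are the neighbors of $v$ in $H$, in order, then the \emph{successors} of $s$ are
\[
s_i=(H-\{v,u_1,\dots,u_{i-1}\},\,u_i),\qquad 1\le i\le k.
\]
Write $s_{ij}$ for the successors of $s_i$. Call $s$ \emph{inner} if $k\le d$. Every successor is inner.

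For a nonnegative function $z$ on states, let $F(z)$ be the function
\[
F_s(z)=\prod_{i}(1+\lambda z_{s_i})^{-1}.
\]
Put $\pi(y)=\lambda y/(1+\lambda y)$ and
\[
x_s=\frac{Z(H-\{v,u_1,\dots,u_k\})}{Z(H-v)},\qquad
q_s=\frac{Z(H-v)}{Z(H)}=\frac1{1+\lambda x_s}.
\]
Then $\pi(x_s)$ is the probability that $v$ has label 1 in $H$. The product of the $q_{s_i}$ telescopes to $x_s$, so $x=F(x)$. This is Weitz's recursion~\cite{weitz}.

To \emph{resolve} $v$ is to produce a bit with mean $\pi(x_{(G,v)})$. After resolving $v$, delete it, and delete its neighbors as well if the bit is 1. Repeating this gives a perfect sample after at most $n$ resolutions.

On the $d$-ary tree, $F$ reduces to $\varphi(z)=(1+\lambda z)^{-d}$. Let $x_*\in(0,1)$ be the fixed point of $\varphi$, and let
\[
m=(1-x_*)/x_*.
\]
Comparing $\varphi(1/2)$ with $1/2$ shows that $m-1$ has the sign of $\lambda-\lambda_b$.

Since $(d-1)\lambda_c=(d/(d-1))^d\in(e,4]$, every $\lambda\le\lambda_c$ satisfies
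\begin{equation}\label{EQN:crude}
\lambda\le4,\qquad d\lambda\le8,\qquad x_s\ge(1+\lambda)^{-d}\ge e^{-8}\ \text{ for inner }s.
\end{equation}
Unless stated otherwise, $c$, $C$, and their variants are positive absolute constants.

\section{Theory}\label{SEC:theory}

\subsection{The tree of trials}

Written recursively, the backbone method of~\cite[Section 4.1]{huber} is as follows. The backbone is the chain of calls in progress.
\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Backbone}\quad {\em Input:} state $s$}\\
\midrule
1) & Take a draw. If it is 0, output 0 and quit\\
2) & For each successor $s_i$ in turn: if ${\tt Backbone}(s_i)=1$, go to line 1\\
3) & Output 1\\
\bottomrule
\end{tabular}
\end{center}

To separate the randomness from the order, lay out in advance every call that might be made. A \emph{call} with state $s$ has its own stack of draws. If the stack has $K$ ones above its first zero, the call owns $K$ \emph{trials} with state $s$. Each trial with state $s$ owns a new call for each successor $s_i$. The trials owned by these calls are its \emph{children}. Start from one root call with state $(G,v)$. Each generation deletes a node, so the tree is finite with probability 1.

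A trial is \emph{accepted} if none of its children is accepted, and \emph{rejected} otherwise. A call has value 1 if it owns an accepted trial, and value 0 otherwise. Thus the accepted trials are the losing positions of the game in which two players alternately move to a child. Such games on Galton--Watson trees are studied in~\cite{hm}, and a related game is linked to the hard-core model in~\cite{hmm}.

An \emph{order} is a rule for revealing draws one at a time. Each stack is read from the top, and the calls of a trial become available once the draw creating that trial is revealed. A trial is \emph{settled} as rejected when one of its children is settled as accepted. It is settled as accepted when each of its calls has shown a zero and all its children are settled as rejected. An order may stop once a trial of the root call is settled as accepted, or once the root call has shown a zero and all its trials are settled as rejected.

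Orders may be adaptive and randomized, and may depend on $G$ and $\lambda$. {\tt Backbone} is the depth first order.

\begin{lemma}\label{LEM:mark}
Mark trials by a rule that looks only at a trial's own subtree, and let $z_s$ be the chance that a trial with state $s$ is marked. Let $g\ge0$ be a function of a trial's subtree, with mean $g_s$ in state $s$. Then a trial with state $s$ has no marked child with probability $F_s(z)$, and
\[
\mean\sum_{\text{children }\sigma}\mathbf 1(\text{no other child is marked})\,g(\sigma)
=\sum_i\frac{\lambda F_s(z)}{1+\lambda z_{s_i}}\,g_{s_i}.
\]
\end{lemma}

\begin{proof}
The number of trials in a call has $\prob(K=k)=\lambda^k/(1+\lambda)^{k+1}$. Hence $\mean(1-y)^K=(1+\lambda y)^{-1}$ and $\mean K(1-y)^{K-1}=\lambda(1+\lambda y)^{-2}$. Different calls are independent, and so are the subtrees of different trials given their number.
\end{proof}

\begin{lemma}\label{LEM:correct}
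A trial with state $s$ is accepted with probability $x_s$. On a given collection of stacks, all orders that stop return the same bit, and this bit has mean $\pi(x_{(G,v)})$.
\end{lemma}

\begin{proof}
Mark the accepted trials, and use Lemma~\ref{LEM:mark}, $x=F(x)$, and induction on the size of $H$. Any order that stops returns the value of the root call. A call with state $s$ has value 0 with probability $\mean(1-x_s)^K=1-\pi(x_s)$.
\end{proof}

\subsection{Contraction}

The next inequality, without the term involving $\zeta$, is essentially due to Chen and Jiang~\cite{cj}, following Li, Lu, and Yin~\cite{lly}. The extra term controls the behavior near $\lambda_c$.

\begin{lemma}\label{LEM:local}
Let $0<\delta<1$ and $\lambda\le(1-\delta)\lambda_c$. Let $s$ be inner with at least one successor, and let $z>0$. Put $u=d^{-1}\sum_j\pi(z_{s_j})$ and $e^\zeta=(d-1)u/(1-u)$. Then
\[
d\,\pi(F_s(z))\sum_j\pi(z_{s_j})\le\frac{1-\delta/5}{1+(e^{-\zeta}-1+\zeta)/4}.
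\]
Consequently, for every inner $s$,
\begin{equation}\label{EQN:two}
\sum_i\sum_j\pi(F_{s_i}(z))\,\pi(z_{s_{ij}})\le1-\delta/5 .
\end{equation}
\end{lemma}

\begin{proof}
By the AM--GM inequality, $F_s(z)\le y=(1-u)^d$. So the left side is at most $k_\lambda=d^2u\,\lambda y/(1+\lambda y)$, which increases with $\lambda$. At $\lambda=(1-\delta)\lambda_c$,
\[
k_\lambda/k_{\lambda_c}=1-\delta/(1+\lambda y)\le1-\delta/5.
\]
With $R=u/(1-u)=e^\zeta/(d-1)$,
\[
\frac1{k_{\lambda_c}}=\frac1{d^2}\Bigl(1+\frac1R\Bigr)\Bigl(1+\frac{(1+R)^d}{\lambda_c}\Bigr)=\sum_{j=-1}^d w_je^{j\zeta},\qquad w_j\ge0.
\]
At $\zeta=0$ we have $(1+R)^d/\lambda_c=d-1$. There the expression equals 1, and its logarithmic derivative is $-(1-u)+du(d-1)/d=0$. Hence $\sum w_j=1$ and $\sum jw_j=0$, which gives
\[
1/k_{\lambda_c}=1+\sum_jw_j(e^{j\zeta}-1-j\zeta)\ge1+w_{-1}(e^{-\zeta}-1+\zeta).
\]
Finally, $w_{-1}=(d-1)(1+1/\lambda_c)/d^2\ge(d-1)(d+3)/(4d^2)\ge1/4$. For~\eqref{EQN:two}, apply the bound to each of the at most $d$ successors of $s$.
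\end{proof}

\begin{lemma}\label{LEM:cubic}
Let $0<\delta<1$ and $\lambda\le(1-\delta)\lambda_c$. For inner $s$ and $0\le\eta\le8$,
\[
F_s(F(e^\eta x))\le x_s\exp\bigl(\eta-c_1(\delta\eta+\eta^3)\bigr).
\]
\end{lemma}

\begin{proof}
The function $t\mapsto\ln F_s(F(e^tx))$ equals $\ln x_s$ at $t=0$. Its derivative is the left side of~\eqref{EQN:two} with $z=e^tx$.

Fix an $i$ for which $s_i$ has a successor, and let $u(t)$ and $\zeta(t)$ be the quantities of Lemma~\ref{LEM:local} for $s_i$. The derivative of $\pi(e^ty)$ is $\pi(e^ty)(1-\pi(e^ty))$. So for $t\le8$,
\[
\zeta'\ge u'/u\ge\kappa_0=1/(1+4e^8).
\]
Therefore $|\zeta|\ge\kappa_0\eta/4$ on at least half of $[0,\eta]$, and on that part the denominator in Lemma~\ref{LEM:local} is at least $1+c\eta^2$. The $i$th term of the derivative thus integrates to at most $(1-\delta/5)(\eta-c'\eta^3)/d$. Sum over $i$.
\end{proof}

\section{Applications}\label{SEC:apply}

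\subsection{The backbone method}

Let $t_s$ be the expected number of draws used by ${\tt Backbone}(s)$, and put $Q_i=q_{s_1}\cdots q_{s_i}$. Each pass through line 1 is the last with probability $(1+\lambda x_s)/(1+\lambda)$. A pass calls $s_i$ with probability $\lambda Q_{i-1}/(1+\lambda)$. By Wald's identity, $s_i$ is called $\lambda q_sQ_{i-1}$ times on average, and
\begin{equation}\label{EQN:time}
t_s=(1+\lambda)q_s+\lambda q_s\sum_iQ_{i-1}t_{s_i}.
\end{equation}
On the regular tree the multiplier is $\lambda\sum_{i=1}^d(1+\lambda x_*)^{-i}=m$. It is not evident that this tree is the worst case, since pruning an early branch makes the later branches more likely to be explored.

\begin{theorem}\label{THM:backbone}
If $\lambda\le\lambda_b$, then {\tt Backbone} resolves any node of any $n$ node graph of maximum degree at most $\Delta$ with at most $32\min\{n,(1-m)^{-1}\}$ draws on average.

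If $\lambda>\lambda_b$, there is a $\beta=\beta(\lambda,\Delta)>0$ with the following property. For all large even $n$, some such graph, with some ordering of its adjacency lists, has a node that takes at least $e^{\beta n}$ draws on average.
\end{theorem}

\begin{proof}
First let $\lambda\le\lambda_b$, so that $m\le1$ and $x_*\ge1/2$. Define an operator on functions of inner states by $(Pg)_s=\lambda\sum_iQ_ig_{s_i}$. Dividing~\eqref{EQN:time} by $q_s$ and iterating gives
\[
t_s/q_s=(1+\lambda)\sum_{j<n}(P^j1)_s.
\]
Let $\psi_s=\min\{mx_s,1-x_s\}$. The two expressions agree at $x_s=x_*$, so $\psi\le1-x_*\le1/2$. We claim that
\begin{equation}\label{EQN:super}
P\psi\le m\psi .
\end{equation}

Since $\lambda Q_ix_{s_i}=Q_{i-1}-Q_i$, we have $(Px)_s=1-x_s$. Hence $(P\psi)_s\le m(1-x_s)$.

For the other half of~\eqref{EQN:super}, set $y_j=\lambda Q_j^{-1}\sum_{i\le j}Q_i\psi_{s_i}$. Then $y_0=0$ and
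\[
y_j=y_{j-1}(1+\lambda x_{s_j})+\lambda\min\{mx_{s_j},1-x_{s_j}\}.
\]
When $y_{j-1}\le1$, the right side is largest at $x_{s_j}=x_*$, and then $y_j+m\le(y_{j-1}+m)(1+\lambda x_*)$. By induction, for $j\le d$,
\[
y_j\le m\bigl((1+\lambda x_*)^j-1\bigr)\le m(1/x_*-1)=m^2\le1 .
\]
If $s$ has $k$ successors, then $(P\psi)_s=y_kx_s\le m^2x_s$. This proves~\eqref{EQN:super}.

Inner states have $x_s\ge(1+\lambda)^{-d}\ge(1+\lambda/2)^{-2d}\ge1/4$. Thus $P1\le4Px=4(1-x)$. Also $m=(1+\lambda x_*)^d-1\ge d\lambda/2$, so $P1\le d\lambda\le8mx$. Together these give $P1\le8\psi$.

With $M=\min\{n,(1-m)^{-1}\}$, it follows that $t_s\le(1+\lambda)(1+4M)$ for inner $s$. Since $\lambda_b\le2/d$, we have $\lambda\le1$ and $\lambda\Delta\le3$. For an arbitrary state, \eqref{EQN:time} then gives $t_s\le2(1+3(1+4M))\le32M$.

Now let $\lambda>\lambda_b$. Replace $d$ by the least positive integer for which $\lambda>2(2^{1/d}-1)$. This can only lower the degree, and $m>1$ still holds. Either $d=1$, or $\lambda\le2/(d-1)<\lambda_c$. In both cases $\varphi\circ\varphi$ is a contraction in the variable $\ln z$. For $d\ge2$ this is Lemma~\ref{LEM:local}, and for $d=1$ the derivative is at most $\pi(1)^2$.

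So the iterates of $\varphi$ converge to $x_*$ uniformly on $[0,1]$. We can therefore choose $\underline q$ and $R$ such that
\[
\mu=\lambda\sum_{i=1}^d\underline q^{\,i}>1,
\]
and such that $q_s\ge\underline q$ whenever the first $R$ generations of successors of $s$ form a full $d$-ary tree.

Let $G$ be the union of $d+1$ independent uniform perfect matchings on $n$ nodes, one of each color. Merge parallel edges, and list neighbors by least color. Following colors from a fixed node $v$ maps the properly edge colored $(d+1)$-regular rooted tree into $G$.

Consider a path of length $\ell$ from the root of this tree that begins with the first color. Let $W$ be the set of tree nodes within distance $R+1$ of the path, so that $\#W\le b\ell$ for some $b=b(R,d)$. Expose the edges of $W$ outward from the root. As long as no collision has occurred, each new endpoint is a previously unseen node with probability at least $1-b\ell/n$. So $W$ is mapped injectively with probability at least $(1-b\ell/n)^{b\ell}$.

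On this event, every nonroot state on the path or adjacent to it has $R$ full generations of successors. Indeed, the nodes deleted in forming those generations are images of nodes of $W$, so they cannot coincide with a child that is still to be visited. Suppose the path takes successors $i_2,\dots,i_\ell$ after its first step. Then the expected number of calls made at its end is at least
\[
\frac\lambda{1+\lambda}\prod_{j=2}^\ell\lambda\,\underline q^{\,i_j}.
\]
Every call uses a draw. Summing over paths and averaging over $G$,
\[
\mean\, t_{(G,v)}\ge\frac{\lambda}{1+\lambda}\,\mu^{\ell-1}(1-b\ell/n)^{b\ell}.
\]
Take $\ell=\lfloor\epsilon n\rfloor$ with $\epsilon$ so small that $\mu(1-b\epsilon)^b>1$. Some $G$ attains the average.
\end{proof}

Table~\ref{TAB:crit} compares the thresholds. For $\Delta\ge7$, the claimed range is covered because $\lambda_b\ge2\ln2/d>1.13/(d-1)$.

The discrepancy for $\Delta=3,4$ comes from the proof of~\cite[Lemma 4]{huber}. That proof charges a nonroot node for one pass over its neighbors, although a rejected node starts over. For example, when $\Delta=3$ and $\lambda=1$, that lemma asserts a bounded cost. But \eqref{EQN:time} shows that the cost at the root of a binary tree of height $h$ is $(m+o(1))^h$, with $m\approx1.148$.

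\begin{table}[ht]
\centering
\begin{tabular}{rlll}
$\Delta$ & Claimed in~\cite{huber} & Backbone, $\lambda_b$ & Best order, $\lambda_c$\\
\midrule
3 & 1.1300 & 0.8284 & 4\\
4 & 0.5650 & 0.5198 & 1.6875\\
5 & 0.3767 & 0.3784 & 1.0535\\
6 & 0.2825 & 0.2974 & 0.7629
\end{tabular}
\caption{The value $1.13/(\Delta-2)$ and the two exact thresholds.}\label{TAB:crit}
\end{table}

\subsection{Nested backbones}

A trial is rejected as soon as one child is accepted, so work spent on its other children is wasted. The remedy is to look first for a child whose acceptance has a simple proof. The test below pursues only proofs that follow a single path, leaving all side branches to the test one level lower.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Refute}\quad {\em Input:} trial $\tau$, level $r$}\\
\midrule
1) & If $r=0$, output false and quit\\
2) & Run ${\tt Refute}(\omega,r-1)$ on each grandchild $\omega$; call $\omega$ open if this is false\\
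3) & If some child of $\tau$ has no open child, output true and quit\\
4) & For each child of $\tau$ with exactly one open child $\omega$, run ${\tt Refute}(\omega,r)$\\
5) & Output true if a run in line 4 did, and false otherwise\\
\bottomrule
\end{tabular}
\end{center}

This stratification by Horton--Strahler number is borrowed from other settings. It underlies Kullmann's hierarchy of unit propagation~\cite{kullmann}, and it describes Newton's method for monotone systems~\cite{ekl}.

Say that $\tau$ is \emph{$r$-refuted} if ${\tt Refute}(\tau,r)$ is true, and \emph{$r$-proved} if all its children are $r$-refuted. By induction, $r$-refuted trials are rejected and $r$-proved trials are accepted.

Moreover, an $r$-refuted trial has an $r$-proved child, and hence is $(r+1)$-refuted. This follows by induction on $r$: the child that caused the output true has only $(r-1)$-refuted or $r$-refuted children.

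Let $U^r_s$ be the chance that a trial with state $s$ is not $r$-refuted, and let $L^r_s$ be the chance that it is $r$-proved. The preceding remarks and Lemma~\ref{LEM:mark} give
\begin{equation}\label{EQN:LU}
L^r=F(U^r),\qquad F(L^r)\le U^r,\qquad x\le U^r\le U^{r-1}.
\end{equation}
For the rest of this subsection, $0<\delta<1$ and $\lambda\le(1-\delta)\lambda_c$.

\begin{lemma}\label{LEM:accuracy}
For some $1\le r\le C\delta^{-1/4}$, all inner states satisfy $U^r_s\le e^{\delta/400}x_s$.
\end{lemma}

\begin{proof}
The main step is the following implication, for a small constant $c_2$. Suppose $U^{r-1}\le e^\eta x$ on inner states, where
\begin{equation}\label{EQN:step}
0<\eta'<\eta\le8,\qquad\eta-\eta'\le c_2(\delta\eta'+\eta'^3)^{1/2}.
\end{equation}
Then $U^r\le e^{\eta'}x$ on inner states.

We prove this for $s=(H,v)$ by induction on the size of $H$. Say that a trial \emph{qualifies} if all its children are $(r-1)$-refuted, or if there is exactly one exception and that child is $r$-refuted. A trial is $r$-refuted exactly when one of its children qualifies. By Lemma~\ref{LEM:mark}, a trial with state $s_i$ qualifies with probability $T_i(U^{r-1},U^r)$, where
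\[
T_i(V,W)=F_{s_i}(V)\Bigl(1+\sum_j\frac{\lambda(V_{s_{ij}}-W_{s_{ij}})}{1+\lambda V_{s_{ij}}}\Bigr).
\]
This is the tangent plane of $F_{s_i}$ at $V$, evaluated at $W$. It decreases in $W$. All second partial derivatives of $F_{s_i}$ are nonnegative, so it also decreases in $V$ on the region $V\ge W$.

By the hypothesis and the induction, the probability of qualifying is therefore at least
\[
T_i(e^\eta x,e^{\eta'}x)=F_{s_i}(e^{\eta'}x)\Bigl(1+\sum_jb_j\Bigr)\prod_j(1-b_j),
\qquad b_j=(1-e^{\eta'-\eta})\,\pi(e^\eta x_{s_{ij}}).
\]
By~\eqref{EQN:crude}, $\sum_jb_j\le B=8e^8(\eta-\eta')$, and $B\le1$ when $c_2$ is small. Since $\prod(1-b_j)\ge1-\sum b_j$, the last display is at least $(1-B^2)F_{s_i}(e^{\eta'}x)$. Using Lemma~\ref{LEM:cubic},
\[
U^r_s\le F_s\bigl((1-B^2)F(e^{\eta'}x)\bigr)\le e^{d\lambda B^2}F_s(F(e^{\eta'}x))
\le x_s\exp\bigl(\eta'-c_1(\delta\eta'+\eta'^3)+8B^2\bigr).
\]
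For small $c_2$ this is at most $e^{\eta'}x_s$, which proves the implication.

At the start, $U^0=1\le e^8x$. Fix a constant $\kappa\le\min\{1/20,c_2/6\}$. First let $\eta$ run through the values $8/(1+\kappa j)^2$ for $j=0,1,\dots$. Consecutive values satisfy $\eta-\eta'\le6\kappa\eta'^{3/2}$, so \eqref{EQN:step} holds. After $O(\delta^{-1/4})$ levels, $\eta\le\sqrt\delta$.

Then let $\eta$ run through $\kappa^2\delta j^2$ for $j=J,J-1,\dots,1$, where $J=\lceil\delta^{-1/4}/\kappa\rceil$. The first value lies in $[\sqrt\delta,4\sqrt\delta]$, so its bound already holds. Consecutive values satisfy $\eta-\eta'\le3\kappa(\delta\eta')^{1/2}$. The last value is $\kappa^2\delta\le\delta/400$.
\end{proof}

We measure work in \emph{visits}. An invocation on $\tau$ visits $\tau$ and, unless it quits at once, the children of $\tau$. The first visit to a trial reveals the stacks of its calls down to their first zeros. An inner trial has on average at most 8 children and 64 grandchildren.

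\begin{lemma}\label{LEM:cost}
On a trial with an inner state, ${\tt Refute}(\tau,r)$ makes at most $(C/\delta)^r$ visits on average.
\end{lemma}

\begin{proof}
Let $C_r$ be the supremum of the expected number of visits, so $C_0=1$. For $r\ge1$, write $U=U^{r-1}$ and $L=L^{r-1}$. Each invocation at level $r$ lies at the end of a descending path $\tau=\omega_0,\sigma_1,\omega_1,\dots,\sigma_j,\omega_j$. By lines 3 and 4, no sibling of any $\sigma_i$ is $(r-1)$-proved, and every sibling of $\omega_1,\dots,\omega_j$ is $(r-1)$-refuted.

These conditions do not involve the subtree of $\omega_j$. Apply Lemma~\ref{LEM:mark} repeatedly, using the same letters for trials and their states. For a given sequence of states, the expected number of paths meeting the conditions is
\[
\prod_{i=1}^j\frac{\lambda F_{\omega_{i-1}}(L)}{1+\lambda L_{\sigma_i}}\cdot\frac{\lambda L_{\sigma_i}}{1+\lambda U_{\omega_i}}
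\le\frac{U_{\omega_0}}{U_{\omega_j}}\prod_{i=1}^j\pi(F_{\sigma_i}(U))\,\pi(U_{\omega_i}),
\]
where we used~\eqref{EQN:LU}. By~\eqref{EQN:crude} and~\eqref{EQN:two}, the sum over sequences is at most $e^8(1-\delta/5)^j$.

Apart from line 4, the work done at $\omega_j$ is a function of its subtree with mean at most $9+64C_{r-1}$. Hence $C_r\le(5e^8/\delta)(9+64C_{r-1})$.
\end{proof}

The test is now placed in front of the ordinary recursion.
\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{{\tt Solve}\quad {\em Input:} trial $\tau$, level $r$}\\
\midrule
1) & Run ${\tt Refute}(\omega,r)$ on each grandchild $\omega$ of $\tau$\\
2) & If some child of $\tau$ is $r$-proved, output rejected and quit\\
3) & Run ${\tt Solve}(\sigma,r)$ on each child $\sigma$ of $\tau$\\
4) & Output accepted if no child was accepted, and rejected otherwise\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{THM:upper}
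There is a deterministic order, not depending on $\lambda$ or $\Delta$, with the following property. If $\Delta\ge3$, $0<\delta<1$, and $\lambda\le(1-\delta)\lambda_c$, then it resolves any node of any graph of maximum degree at most $\Delta$ with at most
\[
\exp\bigl(C\delta^{-1/4}\ln(2/\delta)\bigr)
\]
draws on average. Given adjacency lists and an array for marking deleted nodes, the same bound holds for the expected running time. A full perfect sample costs at most $n$ times as much.
\end{theorem}

\begin{proof}
Take $r$ from Lemma~\ref{LEM:accuracy}, and put $\eta=\delta/400$ and $L=L^r$. On inner states, \eqref{EQN:LU} gives
\[
F(L)\le e^\eta x,\qquad L\ge F(e^\eta x)\ge e^{-d\lambda(e^\eta-1)}x\ge e^{-16\eta}x .
\]
Run ${\tt Solve}(\tau_0,r)$ on a trial with an inner state. It reaches the end of a path $\tau_0,\dots,\tau_j$ only if no sibling of $\tau_1,\dots,\tau_j$ is $r$-proved. By Lemma~\ref{LEM:mark}, the expected number of such paths with given states is
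\[
\prod_{i=1}^j\frac{\lambda F_{\tau_{i-1}}(L)}{1+\lambda L_{\tau_i}}\le e^{17\eta j}\,\frac{x_{\tau_0}}{x_{\tau_j}}\prod_{i=1}^j\pi(x_{\tau_i}).
\]
Sum over the states two generations at a time, using~\eqref{EQN:two} with $z=x$. The result is at most $8e^8e^{17\eta j}(1-\delta/5)^{\lfloor j/2\rfloor}$. Since $e^{34\eta}(1-\delta/5)\le e^{-\delta/10}$, the sum over $j$ is $O(1/\delta)$.

Line 1 costs at most $9+64C_r$ visits on average. As in Lemma~\ref{LEM:cost}, the number $N$ of visits made by ${\tt Solve}(\tau_0,r)$ therefore has $\mean N\le(C/\delta)^{r+1}$.

It remains to remove the need to know $r$. All levels give the same answer on the same stacks, so they can be interleaved as in Levin's universal search~\cite{levin}. In round $k=1,2,\dots$, run ${\tt Solve}(\tau_0,l)$ from the beginning for at most $2^{k-l}$ visits, for each $l=1,\dots,k$. Keep all revealed draws, and stop when any run finishes. This happens by round $r+\lceil\log_2N\rceil$, after at most $2^{r+2}N$ visits. Put $S=2^{r+2}(C/\delta)^{r+1}$.

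To resolve a node, read the root stack down to its first zero. Visit each of its trials, and apply the interleaved procedure to each of their children. Since $\lambda\Delta\le12$, the expected number of visits is at most $\lambda(1+12S)$.

The decision to visit a trial for the first time is made before its stacks are seen, and that visit reveals at most $\Delta(1+\lambda)$ draws on average. So the expected number of draws is at most
\[
(1+\lambda)\bigl(1+\lambda\Delta(1+12S)\bigr)=O(S).
\]

For the running time, store the revealed tree with pointers. Mark deleted nodes on descending to a child, and unmark them on returning. Beyond reading new draws, a visit then takes $O(\Delta)$ operations, and the factor $\Delta$ is again absorbed by $\lambda\Delta\le12$. The same is true of deleting the neighbors of a node labeled 1, which happens with probability at most $\lambda$.
\end{proof}

\subsection{Arbitrary orders}

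No order can stop before it has revealed a proof of its answer, so it is enough to show that short proofs often do not exist. The size of the shortest proof obeys a recursion of sums and minima. A similar competition gives stretched exponential growth in Pemantle's min-plus tree, analyzed by Auffinger and Cable~\cite{ac}. The argument here is a direct one using Laplace transforms.

\begin{theorem}\label{THM:lower}
There are absolute constants $c,\delta_0>0$ such that the following holds for all $\Delta\ge3$. Consider resolving the root of the complete $d$-ary tree of height $h$. If $\lambda=(1-\delta)\lambda_c$ with $0<\delta\le\delta_0$, and $h$ is large enough in terms of $\delta$, then every order uses at least $\exp(c\delta^{-1/4})$ draws on average. If $\lambda\ge\lambda_c$, the infimum over orders of the expected number of draws tends to infinity with $h$.
\end{theorem}

\begin{proof}
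Consider first the infinite tree of trials in which every trial owns $d$ calls. A \emph{proof of acceptance} for a trial consists of the trial and a proof of rejection for each child. A \emph{proof of rejection} consists of the trial and a proof of acceptance for one child. Proofs must be finite, and the size of a proof is its number of accepted trials.

Let $X$ and $Y$ be the least sizes of proofs of acceptance and of rejection, with value $\infty$ when there is none. At most one of them is finite, and
\begin{equation}\label{EQN:XY}
X=1+\sum_{\text{children}}Y_i,\qquad Y=\min_{\text{children}}X_i .
\end{equation}
Let $a(y)=\prob(X\le y)$. Lemma~\ref{LEM:mark} gives $\prob(Y>y)=\varphi(a(y))$.

The chance of a proof of acceptance of depth at most $2k$ is the $(k+1)$st iterate of $\varphi\circ\varphi$ at 0. So $\alpha=\prob(X<\infty)$ is the least fixed point of this increasing map. In particular $\alpha\le x_*$, and
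\begin{equation}\label{EQN:tail}
\prob(\min\{X,Y\}>y)=\varphi(a(y))-a(y)\ge x_*-a(y).
\end{equation}

Now take the finite tree, with $h\ge2y+2$, and couple its top levels with those of the infinite tree. With probability $\lambda/(1+\lambda)^2$ the root call owns exactly one trial. An order must then settle this trial, and so must reveal a proof for it.

Suppose that $\min\{X,Y\}>y$. If the revealed proof does not reach depth $h$, it is also a proof in the infinite tree. If it does, it contains a path of length $h$ on which every other trial is accepted. In either case it has at least $y$ accepted trials at depths less than $h$. Each of them requires a zero from each of its $d$ calls. So every order uses on average at least
\begin{equation}\label{EQN:reduce}
\frac{d\lambda}{(1+\lambda)^2}\;y\,\bigl(x_*-a(y)\bigr)
\end{equation}
draws.

Put $p=\pi(x_*)$. Then $\varphi'(x_*)=-dp$ and $\lambda=p/(1-p)^{d+1}$, with $p=1/d$ at $\lambda=\lambda_c$. If $\lambda>\lambda_c$, then $dp>1$, so $\varphi(\varphi(z))<z$ for $z$ just below $x_*$. Hence $\alpha<x_*$, and \eqref{EQN:reduce} tends to infinity with $y$.

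From now on let $\lambda=(1-\delta)\lambda_c$ with $0\le\delta\le1/2$. Then $e/2\le d\lambda\le8$ and $\lambda\le4$. So on $[0,1]$, the first three derivatives of $\varphi$ are bounded, and $-\varphi'$ and $\varphi''$ are bounded away from zero, all by absolute constants. Also
\[
0\le1+\varphi'(x_*)=1-dp\le\ln\frac1{dp}\le\ln\frac{\lambda_c}\lambda\le2\delta .
\]
At $x_*$, the function $\varphi(\varphi(z))-z$ vanishes. Its first two derivatives there are $\varphi'^2-1$ and $\varphi''\varphi'(1+\varphi')$, and both are $O(\delta)$. By Taylor's theorem, for $0\le f\le x_*$,
\begin{equation}\label{EQN:taylor}
\varphi(\varphi(x_*-f))-(x_*-f)\le C(\delta f+f^3).
\end{equation}

Let $\xi$ be an independent exponential variable with mean 1. For real $t$, put $\theta=e^{-t}$ and
\[
A(t)=\mean e^{-\theta X}=\mean\,a(\xi/\theta),\qquad V(t)=\var a(\xi/\theta),\qquad f(t)=x_*-A(t)>0.
\]
We have $1-\mean e^{-\theta Y}=\prob(Y>\xi/\theta)=\mean\,\varphi(a(\xi/\theta))$. By the strong convexity of $\varphi$, this is at least $\varphi(A)+cV$. The sum in~\eqref{EQN:XY} then gives
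\[
A=e^{-\theta}\varphi\bigl(1-\mean e^{-\theta Y}\bigr)\le\varphi(\varphi(A)+cV)\le\varphi(\varphi(A))-c'V .
\]
With~\eqref{EQN:taylor}, this shows that $V\le C(\delta f+f^3)$.

On the other hand, differentiating $A=\int_0^\infty a(y)\theta e^{-\theta y}\,dy$ gives
\[
A'(t)=\mean\bigl[a(\xi/\theta)(\xi-1)\bigr]\le\sqrt{V},
\]
by Cauchy--Schwarz and $\mean\xi=\var\xi=1$. Therefore
\[
-f'\le C(\delta f+f^3)^{1/2}.
\]
In particular, $(f^{-1/2})'\le C$ as long as $f\ge\sqrt\delta$.

Since $X\ge1$ and $x_*\ge e^{-8}$, we have $f\ge e^{-8}-e^{-9}$ at $\theta=9$. So for small $\delta>0$, the inequality $f(t)\ge\sqrt\delta$ still holds at $t=c\delta^{-1/4}$. For $\delta=0$, we get $f(t)\ge c/t^2$ for all $t\ge1$.

Finally, $A\ge e^{-\theta y}a(y)\ge a(y)-\theta y$. Taking $y=f(t)e^t/2$ gives $x_*-a(y)\ge f(t)/2$. Hence \eqref{EQN:reduce} is at least $c\,f(t)^2e^t$. For small $\delta>0$ this is at least $\exp(c'\delta^{-1/4})$ at the value of $t$ above, and for $\delta=0$ it tends to infinity with $t$.
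\end{proof}

\section{Connection to popping}\label{SEC:popping}

Wilson's analysis of cycle popping~\cite{wilson} has three parts. The output does not depend on the order, the cost does not depend on the order, and the expected cost is given by a Green's function.

Lemma~\ref{LEM:correct} is the first part for \prar{}. The backbone method also has the third. The factor $\lambda q_sQ_{i-1}$ in~\eqref{EQN:time} equals $\lambda Z(H')/Z(H)$, where $H$ and $H'$ are the graphs of $s$ and $s_i$. These factors telescope. So the expected number of calls at the end of a given chain of $\ell$ successors, leading from $G$ to a graph $H'$, is exactly $\lambda^\ell Z(H')/Z(G)$.

The second part fails. A cycle that can be popped must eventually be popped, whereas a trial with several accepted children can be rejected by any one of them. For $\lambda_b<\lambda<\lambda_c$, Theorems~\ref{THM:backbone} and~\ref{THM:upper} show that this freedom can change the expected cost from exponential to constant, while the answer on each collection of stacks stays the same.

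Two questions remain open. One is whether the logarithm separating Theorems~\ref{THM:upper} and~\ref{THM:lower} can be removed. The other is whether some exact local sampler outside this protocol has cost polynomial in $1/\delta$.

\end{document}
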